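# SHARP STABILITY OF THE MIDPOINT ESTIMATOR FOR PARTIALLY-CORRUPTED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercircle inequality estimates a linear functional on the unit ball of a Hilbert space from exact data, and its best estimator is linear in the data. Khompurngson and Novaprateep extended it to data of which one part is accurate and the other has an error bounded in a given norm. The best estimator is then the midpoint of an interval, and we determine how regular it remains. When both kinds of data are present and all data vary, the sharp Hölder exponent is $1/2$ for every norm. In that case, for a suitable functional, no estimator with a larger exponent stays within a fixed factor less than two of the least error at every data vector. Suppose next that the accurate data are absent, or are fixed and interpolated by a vector of norm less than one. Then the midpoint is Lipschitz in the corrupted data, uniformly over unit functionals, if and only if the error norm is $C^{2,1}$ away from the origin. In the same setting, with at least two corrupted data, the sharp exponent for the $l^p$ norm is $1/p$ for $1<p<2$, $(p-1)/2$ for $2<p<3$, $1$ for $p=2$ and $3\le p<\infty$, and $1/2$ for $p=1,\infty$.

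*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 46C05, 90C31.

*Key words and phrases.* Hypercircle inequality, midpoint estimator, noisy data, Hölder continuity.

## 1. Introduction

A method for learning a function from data should be accurate, and its output should change little when the data change little. For exact data in a Hilbert space, the hypercircle inequality provides a method with both properties. Its extensions to inaccurate data [8] and to partially-corrupted data [9] retain the best possible accuracy. This paper determines how much stability they retain.

Let $H$ be a real Hilbert space with closed unit ball $B$. Let $\mathcal X=\{x_j:j\in\mathbb N_n\}$ be linearly independent, where $\mathbb N_n=\{1,\dots,n\}$, and let $M$ be its span. Put $Qx=(\langle x,x_j\rangle:j\in\mathbb N_n)$, and let $x(d)$ be the solution of $Qx=d$ of least norm. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm. The hypercircle inequality [4] is the following statement.

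*If $x\in B$, $Qx=d$ and $x_0\in H$, then*
$$|\langle x(d),x_0\rangle-\langle x,x_0\rangle|\le \operatorname{dist}(x_0,M)\sqrt{1-\|x(d)\|^2}.$$

The estimator $\langle x(d),x_0\rangle$ is optimal for each $d$ and is linear in $d$.

In [9], Khompurngson and Novaprateep divide $\mathbb N_n$ into a set $I$ of accurate indices and a set $J$ of $k\ge1$ corrupted indices. Given a norm $N$ on $\mathbb R^k$ and $\varepsilon>0$, they consider
$$\mathbb E=\{e\in\mathbb R^n:e_I=0,\ N(e_J)\le\varepsilon\},\qquad \mathcal H(d|\mathbb E)=\{x\in B:Qx-d\in\mathbb E\}.$$
The case $I=\emptyset$ is that of Khompurngson and Micchelli [8]. Let $\mathcal D$ be the set of $d$ for which the *partial hyperellipse* $\mathcal H(d|\mathbb E)$ is nonempty. For $d\in\mathcal D$, the values of $\langle x,x_0\rangle$ on this set form an interval $[m_-(x_0,d),m_+(x_0,d)]$. Its midpoint $m(x_0,d)$ is the best estimator, and its half-length $r(x_0,d)$ is the least error. It is shown in [9, Theorem 2.9] that
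$$m(x_0,d)=\langle x(d+e_0),x_0\rangle\quad\text{for some }e_0\in\mathbb E .$$
This looks like the classical estimator, but $e_0$ depends on $d$. We ask how regular the resulting function of $d$ can be.

If only the largest error over all data is to be minimized, then a linear estimator is optimal [12]. Foucart and Liao [7] construct one for a mixture of accurate and $l^2$-inaccurate data. Estimators which are optimal for each data vector are in general nonlinear [6]. Dual formulas for the endpoints $m_\pm$ appear in [8, 9] and, more recently, in the work on kernel regression of Scharnhorst et al. [13] and Lahr et al. [10].

Since $m_+$ is concave and $m_-$ is convex in $d$, both are locally Lipschitz in the interior of $\mathcal D$. The difficulty is near the boundary, where the bound $\|x\|\le1$ is almost the smallest one compatible with the data. Square-root behavior is typical of such degenerate optimization problems [3], and the uniform convexity of $B$ gives the Hölder exponent $1/2$, as in Balashov and Repovš [1]. We know of no earlier improvement or lower bound for the midpoint. In general an improvement must come from cancellation between the two endpoints, because each of them can have a square-root singularity.

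Section 2 treats an arbitrary norm. Theorem 2.2 shows that the exponent $1/2$ is sharp when accurate data are present and vary, and that a larger exponent can cost a factor of two in accuracy. The main result, Theorem 2.7, concerns accurate data which are absent, or fixed and interpolated by a vector of norm less than one. It shows that the midpoint is then Lipschitz, uniformly over unit functionals, exactly for the $C^{2,1}$ norms. In the same setting, Section 3 finds the sharp exponent for every $l^p$ norm when $k\ge2$. Section 4 contains concluding remarks.

## 2. Stability of the midpoint for partially-corrupted data

Let $\mathcal S\subseteq\mathcal D$ and $0<\alpha\le1$. We call the midpoint *$\alpha$-stable on $\mathcal S$* if there is a constant $C$ such that
$$|m(x_0,d)-m(x_0,d')|\le C\|x_0\|\,|d-d'|^\alpha\qquad(x_0\in H,\ d,d'\in\mathcal S).$$
For $\kappa\geq1$, a function $A:\mathcal S\to\mathbb R$ is a *$\kappa$-optimal estimator for $x_0$* if
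$$|A(d)-\langle x,x_0\rangle|\le\kappa\, r(x_0,d)\qquad(d\in\mathcal S,\ x\in\mathcal H(d|\mathbb E)).$$
The midpoint is the only $1$-optimal estimator.

We first record what standard arguments give. Part (i) below is an instance of the principle in [1], and the factor two in (ii) is the usual bound for interpolatory algorithms [14]. Let $z(d)$ be the vector of least norm with $Qz(d)-d\in\mathbb E$.

**Theorem 2.1.** *Let $d,d'\in\mathcal D$ and $\eta=\|x(d-d')\|$.*

(i) *We have $|m_\pm(x_0,d)-m_\pm(x_0,d')|\le\|x_0\|\big(\eta+\sqrt{2\eta+\eta^2}\big)$. In particular, the midpoint is $1/2$-stable on $\mathcal D$.*

(ii) *We have $\|z(d)-z(d')\|\le\eta$. For every $x_0$, the estimator $\langle z(d),x_0\rangle$ is Lipschitz and $2$-optimal on $\mathcal D$.*

*Proof.* Let $x\in\mathcal H(d|\mathbb E)$ and $y=x+x(d'-d)$. Then $Qy-d'\in\mathbb E$ and $\|y\|\le1+\eta$. If $\|y\|\le1$, put $x'=y$. Otherwise let $z=z(d')$ and choose $s\in[0,1]$ so that $x'=z+s(y-z)$ has norm one. Since $\langle z,y-z\rangle\ge0$,
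$$2\eta+\eta^2\ge\|y\|^2-\|x'\|^2\ge(1-s^2)\|y-z\|^2\ge\|y-x'\|^2 .$$
In both cases $x'\in\mathcal H(d'|\mathbb E)$ and $\|x-x'\|\le\eta+\sqrt{2\eta+\eta^2}$. As $d$ and $d'$ can be interchanged and $\mathcal D$ is bounded, (i) follows.

Let $\Pi$ be the metric projection onto the symmetric closed convex set $Q^{-1}(\mathbb E)$. Then $z(d)=(\mathrm{Id}-\Pi)x(d)$, and $\mathrm{Id}-\Pi$ is nonexpansive. Finally $z(d)\in\mathcal H(d|\mathbb E)$, which proves (ii). □

Write $Q=(Q_I,Q_J)$. Let $M_I$ be the span of $\{x_i:i\in I\}$, and let $x(d_I)\in M_I$ solve $Q_Ix=d_I$, with $x(d_I)=0$ if $I=\emptyset$. Let $P$ be the orthogonal projection onto $H_0=M_I^\perp$. One accurate datum is enough to make both the exponent $1/2$ and the factor two sharp.

**Theorem 2.2.** *Suppose that $I\ne\emptyset$.*

(i) *If $Q_JPx_0=0$, then $m(x_0,d)=\langle x(d_I),x_0\rangle$. For every other $x_0$, the function $m(x_0,\cdot)$ is not Hölder continuous on $\mathcal D$ with any exponent greater than $1/2$.*

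(ii) *There is an $x_0\in M$ for which no $\kappa$-optimal estimator on $\mathcal D$ with $\kappa<2$ is Hölder continuous with an exponent greater than $1/2$.*

*Proof.* On $\mathcal H(d|\mathbb E)$ we have $\langle x,x_0\rangle=\langle x(d_I),x_0\rangle+\langle x,Px_0\rangle$. If $Q_JPx_0=0$, then $Px_0\perp M$. Reflection in $M$ preserves $\mathcal H(d|\mathbb E)$ and changes the sign of the last term. This proves the first assertion.

Let $e\in\mathbb E$ satisfy $N(e_J)=\varepsilon$, with $N$ differentiable at $e_J$. Put $\xi=\nabla N(e_J)$ and $b=PQ_J^T\xi$. By linear independence, $b\ne0$. Fix a unit vector $f\in M_I$, and for $0\le\rho\le1$ define
$$d^\rho=\sqrt{1-\rho^2}\,Qf-e .$$
Then $|d^\rho-d^0|=O(\rho^2)$ and
$$\mathcal H(d^\rho|\mathbb E)=\sqrt{1-\rho^2}\,f+\rho W_\rho,\qquad W_\rho=\{w\in H_0\cap B:N(e_J+\rho Q_Jw)\le\varepsilon\}.$$
In particular $\mathcal H(d^0|\mathbb E)=\{f\}$. For $\rho>0$, convexity shows that $W_\rho$ lies in the half-ball $W=\{w\in H_0\cap B:\langle b,w\rangle\le0\}$. Each $w\in W$ with $\langle b,w\rangle<0$ belongs to $W_\rho$ for all small $\rho$, and these vectors are dense in $W$. Hence
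$$m_\pm(x_0,d^\rho)=\langle f,x_0\rangle+\rho\beta_\pm+o(\rho),\tag{2.1}$$
where $[\beta_-,\beta_+]$ is the range of $\langle\cdot,x_0\rangle$ on $W$.

Suppose that $c=Q_JPx_0\ne0$. Points of differentiability of $N$ are dense, so we may take for $e_J$ a positive multiple of such a point $c'$ close to $c$. Then
$$\langle b,x_0\rangle=(\xi,c)\ge N(c')-N(c'-c)>0.$$
Thus $W$ contains $-Px_0/\|Px_0\|$ but not its negative, so $\beta_-=-\|Px_0\|$ and $\beta_+<\|Px_0\|$. By (2.1) the midpoint moves by an amount of order $\rho$, which proves (i).

For (ii), take $x_0=b$. Then $\beta_+=0$ and $\beta_-=-\|b\|$. A $\kappa$-optimal estimator satisfies $A(d^0)=\langle f,x_0\rangle$ and
$$A(d^\rho)\le m_-(x_0,d^\rho)+\kappa r(x_0,d^\rho)=A(d^0)-(1-\kappa/2)\|b\|\rho+o(\rho).$$
This proves (ii). □

**Example.** Let $x_1,x_2$ be the standard basis of $H=\mathbb R^2$, let $I=\{1\}$, and let the error in the second datum be at most one. For $d=(d_1,1)$ with $|d_1|\le 1$ and $x_0=x_2$, the uncertainty interval is $[0,\sqrt{1-d_1^2}]$. Its midpoint has a square-root singularity in the accurate datum.

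For the rest of the paper we fix $d_I$ with $\|x(d_I)\|<1$. We denote by $\mathcal D(d_I)$ the set of vectors in $\mathcal D$ with this accurate part, so $\mathcal D(d_I)=\mathcal D$ when $I=\emptyset$. The excluded case $\|x(d_I)\|=1$ is trivial, since then $\mathcal H(d|\mathbb E)\subseteq\{x(d_I)\}$. Positive constants $c,C$ and implied constants may depend on $\mathcal X,I,N,\varepsilon,d_I$ and the exponents.

We normalize the problem. Put
$$\rho=\sqrt{1-\|x(d_I)\|^2},\qquad L=M\cap H_0,\qquad \nu(w)=\frac\rho\varepsilon N(Q_Jw)\quad(w\in H_0).$$
The map $Q_J:L\to\mathbb R^k$ is an isomorphism. So $\nu$ is a norm on $L$, whose unit ball we call $U$, and $\nu(w)$ depends only on the projection of $w$ onto $L$. Define $y\in L$ by $\rho Q_Jy=d_J-Q_Jx(d_I)$. Then
$$\mathcal H(d|\mathbb E)=x(d_I)+\rho K(y),\qquad K(y)=\{w\in H_0\cap B:\nu(w-y)\le1\},$$
and $\mathcal D(d_I)$ corresponds to $\Omega=\{y\in L:\operatorname{dist}(y,U)\le1\}$. These affine changes preserve Hölder exponents and $\kappa$-optimality. We may therefore regard $y$ as the data and $\langle x_0,w\rangle$, with $x_0\in H_0$, as the quantity to be estimated. Put
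$$h(x_0,y)=\max_{w\in K(y)}\langle x_0,w\rangle,\qquad F(x_0,y)=h(x_0,y)-h(-x_0,y).$$
The function $h(x_0,\cdot)$ is concave, and it is continuous on $\Omega$ by Theorem 2.1. The normalized midpoint is $F/2$.

Next we describe $K(y)$ near the boundary of $\Omega$. Let $g=\nu^\tau$, where $\tau\ge1$ is fixed. We use $\tau=1$ in the theorems of this section and $\tau=p$ in Section 3. Let $a\in L$ satisfy $\nu(a)=1$, and let $\xi$ be a subgradient of $g$ at $a$. Then $\xi\in L$ and $\langle\xi,a\rangle=\tau$, and $\gamma=\|\xi\|$ lies between two positive constants. For $1/2\le t\le1$ and $v\in H_0$, define
$$u=-\frac\xi\gamma,\qquad \sigma=\frac{1-t^2}{2t},\qquad D(v)=g(a+v)-1-\langle\xi,v\rangle,$$
$$\Theta(v)=\frac{D(v)}\gamma,\qquad\Lambda(v)=\frac{\|v\|^2}{2t},\qquad\Phi=\Theta+\Lambda,$$
$$S=\{v\in H_0:\Theta(v)\le\langle u,v\rangle\le\sigma-\Lambda(v)\}.$$
The functions $D,\Theta,\Lambda,\Phi$ are convex and nonnegative, and they vanish at $0$. Also $1-t\le\sigma\le\frac32(1-t)$.

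**Lemma 2.3.** (i) *We have $K(tu-a)=tu+S$. Every $v\in S$ satisfies*
$$\Phi(v)\le\sigma,\qquad0\le\langle u,v\rangle\le\sigma,\qquad\|v\|^2\le2\sigma.\tag{2.2}$$
*In particular, $K(u-a)=\{u\}$.*

(ii) *Every $y\in L$ with $t=\operatorname{dist}(y,U)\in[1/2,1]$ equals $tu-a$ for some choice of $a$ and $\xi$.*

(iii) *If $\nu(a+v)=1$, then $v\in S$ if and only if $\Phi(v)\le\sigma$. If also $\|v\|\le1/2$, then $t$ can be chosen so that $\Phi(v)=\sigma$.*

*Proof.* The two inequalities defining $S$ are equivalent to $g(a+v)\le1$ and $\|tu+v\|\le1$, respectively. This gives (i).

For (ii), let $-a$ be the point of $U$ nearest to $y$, and write $y+a=tu$. Since $U$ is symmetric, $-u$ is an outer unit normal at $a$. It is therefore a positive multiple of a subgradient of $g$ at $a$.

In (iii) we have $\Theta(v)=\langle u,v\rangle$, which gives the equivalence. If $\|v\|\le1/2$, then $\|u/2+v\|\le1\le\|u+v\|$. Choose $t$ with $\|tu+v\|=1$. □

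A corner of the error ball has an effect similar to that of a varying accurate datum.

**Theorem 2.4.** *Let $\|x(d_I)\|<1$, and suppose that $N$ fails to be differentiable at some nonzero point. Then there is an $x_0\in M$ for which no $\kappa$-optimal estimator on $\mathcal D(d_I)$ with $\kappa<2$ is Lipschitz. If in addition $N$ is polyhedral, no such estimator is Hölder continuous with an exponent greater than $1/2$.*

*Proof.* Take $\tau=1$ and a point $a$ with $\nu(a)=1$ at which $\partial\nu(a)$ has more than one element. Choose $b\in L$ such that $\langle\cdot,b\rangle$ is not constant on $\partial\nu(a)$. After subtracting a multiple of $a$ from $b$, we may assume that its maximum there is zero. Choose $\xi,\xi'\in\partial\nu(a)$ with $\langle\xi,b\rangle=0>\langle\xi',b\rangle$, and let
$$x_0=\theta\xi-\xi',\tag{2.3}$$
where $\theta$ is any fixed real number.

The directional derivative of $\nu$ at $a$ along $b$ is zero. Thus, as $s\downarrow0$,
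$$v_s:=\frac{a+sb}{\nu(a+sb)}-a=sb+o(s),\qquad\Theta(v_s)=\langle u,v_s\rangle=o(s).$$
By Lemma 2.3(iii) there is a $t$ with $v_s\in S$ and $\sigma=\Phi(v_s)=o(s)$. In the polyhedral case $v_s=sb$ for small $s$, and $\sigma=O(s^2)$.

Every $v\in S$ satisfies $\langle\xi',v\rangle\le\nu(a+v)-1\le0$ and $|\langle\xi,v\rangle|\le\gamma\sigma$. The range of $\langle x_0,\cdot\rangle$ on $S$ is therefore an interval $[\ell_-,\ell_+]$ with $\ell_-\ge-C\sigma$ and $\ell_+\ge\langle x_0,v_s\rangle\ge cs$. A $\kappa$-optimal estimator has $A(u-a)=\langle x_0,u\rangle$, and so
$$
\begin{aligned}
A(tu-a)-A(u-a)&\ge(t-1)\langle x_0,u\rangle+\ell_+-\frac\kappa2(\ell_+-\ell_-)\\
&\ge(1-\kappa/2)cs-C\sigma .
\end{aligned}
$$
The two data points are at distance $1-t\le\sigma$. Letting $s\downarrow0$ proves both assertions. □

For a smooth norm, the small set $S$ is almost symmetric about $0$. This is related to the classical fact that the midpoints of short parallel chords of a smooth curve with positive curvature approach the curve along its affine normal [2]. To obtain stability we need a corresponding symmetry of the Lagrange multipliers. We use the following form of the Kuhn–Tucker theorem.

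**Theorem (KT)** [11, Section 8.3]. *Let $f_0$ be a concave and $f_1,f_2$ convex real functions on a vector space, and suppose that $f_1$ and $f_2$ are both negative at some point. If $v$ maximizes $f_0$ subject to $f_1\le0$ and $f_2\le0$, then there are $\lambda,\mu\ge0$ such that $\lambda f_1(v)=\mu f_2(v)=0$ and $v$ maximizes $f_0-\lambda f_1-\mu f_2$ on the whole space.*

When $g$ is differentiable, we measure the deviation of $D$ from a quadratic form by
$$R(v)=|D(v)-D(-v)|+|\langle\nabla D(v),v\rangle-2D(v)|.$$

**Lemma 2.5.** *Let $0<\alpha\le1$, and let $g$ be $C^1$ on $L\setminus\{0\}$. Suppose that*
$$R(v)\le C\big(D(v)+\|v\|^2\big)^\alpha\big(\|\nabla D(v)\|+\|v\|\big)\tag{2.4}$$
*for all $a\in L$ with $\nu(a)=1$ and all $v$ in a fixed neighborhood of $0$ in $L$. Then the midpoint is $\alpha$-stable on $\mathcal D(d_I)$.*

*Proof.* Since $D(v)$ depends only on the projection of $v$ onto $L$, (2.4) also holds for small $v\in H_0$. Fix $x_0\in H_0\cap B$. Let $y=tu-a$ with $1-\delta<t<1$, where $\delta>0$ is a sufficiently small constant. All estimates below are uniform in $x_0$, $a$ and $t$.

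We first estimate the multipliers. Let $v$ maximize $\langle x_0,\cdot\rangle$ on the weakly compact set $S$. Both constraints are strict at $-sa$ for small $s>0$. By Theorem KT there are $\lambda,\mu\ge0$ such that $v$ maximizes
$$\mathcal L(v')=\langle x_0,v'\rangle-\lambda\big(\langle u,v'\rangle+\Lambda(v')-\sigma\big)-\mu\big(\Theta(v')-\langle u,v'\rangle\big)$$
on $H_0$, and each of the last two terms vanishes at $v$. Differentiation gives
$$x_0=(\lambda-\mu)u+\frac\lambda t v+\mu\nabla\Theta(v).\tag{2.5}$$
Taking the inner product with $v$ and using the vanishing of those two terms, we obtain
$$\langle x_0,v\rangle=\lambda(\sigma+\Lambda(v))+\mu\big(\langle\nabla\Theta(v),v\rangle-\Theta(v)\big)\tag{2.6}$$
and
$$\langle x_0,v\rangle=2\lambda\sigma+(\mu-\lambda)\langle u,v\rangle+\mu\big(\langle\nabla\Theta(v),v\rangle-2\Theta(v)\big).\tag{2.7}$$
The last term of (2.6) is nonnegative by convexity. Hence $\lambda\sigma\le\|v\|\le\sqrt{2\sigma}$. For small $\delta$, uniform continuity gives $\|\nabla\Theta(v)\|\le1/2$, so (2.5) implies $\mu\le C(1+\lambda)$. Thus
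$$\lambda+\mu\le C\sigma^{-1/2}.\tag{2.8}$$

Euler's identity for $g$ gives
$$\gamma\langle\nabla\Theta(v),a+v\rangle=\tau(g(a+v)-1)+\gamma\langle u,v\rangle .$$
Since $\mu(g(a+v)-1)=0$, it follows that $\mu\langle\nabla\Theta(v),a+v\rangle=\mu\langle u,v\rangle=O(\sqrt\sigma)$. Now take the inner product of (2.5) with $a+v$. The number $\langle u,a+v\rangle=-\tau/\gamma+O(\sigma)$ is bounded away from zero, and $\lambda\|v\|\le C$. We obtain the first of the bounds
$$|\lambda-\mu|\le C,\qquad\mu\big(\|\nabla D(v)\|+\|v\|\big)\le C.\tag{2.9}$$
The second follows from the first, together with (2.5) and (2.8). By (2.2), (2.4) and (2.7), we conclude that
$$(1+\mu)R(v)\le C\sigma^\alpha,\qquad\langle x_0,v\rangle=2\lambda\sigma+O(\sigma^\alpha).\tag{2.10}$$

Next we compare the two endpoints. Attach the subscripts $\pm$ to the objects belonging to $\pm x_0$, and put $V_\pm=\langle\pm x_0,v_\pm\rangle$. By symmetry we may assume $\lambda_+\ge\lambda_-$. Then $\mu_-\le\mu_++C$ by (2.9). Since $v_+\in S$,
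$$\Lambda(-v_+)-\sigma\le-\langle u,v_+\rangle,\qquad\Theta(-v_+)\le\langle u,v_+\rangle+R(v_+)/\gamma .$$
Therefore
$$V_-\ge\mathcal L_-(-v_+)\ge V_++2(\lambda_--\mu_-)\langle u,v_+\rangle-\frac{\mu_-}\gamma R(v_+)\ge V_+-C\sigma^\alpha .$$
Together with (2.10), this gives
$$0\le\lambda_+-\lambda_-\le C\sigma^{\alpha-1}.\tag{2.11}$$

Put $w_\pm=tu+v_\pm$ and
$$c_\pm=\frac{\mu_\pm}\gamma\nabla g(w_\pm-y)=\pm x_0-\frac{\lambda_\pm}tw_\pm .$$
For $y'\in\Omega$ and $w'\in K(y')$,
$$\langle\pm x_0,w'-w_\pm\rangle=\frac{\lambda_\pm}t\langle w_\pm,w'-w_\pm\rangle+\langle c_\pm,(w'-y')-(w_\pm-y)\rangle+\langle c_\pm,y'-y\rangle .$$
The first two terms on the right are nonpositive, because a positive multiplier belongs to an active convex constraint. So $c_\pm$ is a supergradient of $h(\pm x_0,\cdot)$ at $y$. Moreover,
$$c_+-c_-=2x_0-\frac1t\big((\lambda_+-\lambda_-)w_++\lambda_-(v_+-v_-)\big).$$
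By Lemma 2.3(ii), (2.2), (2.8) and (2.11), whenever $1-\delta<\operatorname{dist}(y,U)<1$ we have supergradients with
$$\|c_+-c_-\|\le C\big(1-\operatorname{dist}(y,U)\big)^{\alpha-1}.\tag{2.12}$$
If $\operatorname{dist}(y,U)\le1-\delta$, then $\Omega$ contains the ball of radius $\delta$ about $y$ in $L$. As $|h|\le1$, all supergradients in $L$ then have norm at most $2/\delta$, and (2.12) holds again.

It remains to integrate (2.12), which we do by the classical argument of Hardy and Littlewood. Along a segment in the interior of $\Omega$, the concave functions $h(\pm x_0,\cdot)$ are absolutely continuous, and their derivatives are given almost everywhere by any supergradients. Let $y,y'\in\Omega$ with $0<\eta=\|y-y'\|\le1$. By convexity, $\operatorname{dist}(\cdot,U)\le1-s$ on $(1-s)\Omega$. Follow the polygonal path through $y$, $(1-\eta)y$, $(1-\eta)y'$, $y'$, using continuity at its ends. This gives
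$$|F(x_0,y)-F(x_0,y')|\le C\int_0^\eta s^{\alpha-1}\,ds+C\eta\cdot\eta^{\alpha-1}\le C\eta^\alpha .$$
For $\eta>1$ it is enough to note that $|F|\le2$. □

In the other direction, stability forces approximate symmetry of the norm.

**Lemma 2.6.** *Let $\tau=1$. Suppose that $\nu$ is differentiable on $L\setminus\{0\}$ and that the midpoint is $1$-stable on $\mathcal D(d_I)$. Then*
$$D(-v)-D(v)\le C\big(D(v)+\|v\|^2\big)\big(\|\nabla D(-v)\|+\|v\|\big)$$
*for all $a,v\in L$ with $\nu(a)=\nu(a+v)=1$ and $\|v\|\le c$.*

*Proof.* By Lemma 2.3(iii), choose $t$ with $v\in S$ and $\sigma=\Phi(v)$. Let $h_S$ be the support function of $S$. Lemma 2.3(i) gives
$$F(x_0,tu-a)-F(x_0,u-a)=h_S(x_0)-h_S(-x_0)-2(1-t)\langle x_0,u\rangle .$$
By stability,
$$\operatorname{dist}(-v,S)=\sup_{\|x_0\|\le1}\big(\langle x_0,-v\rangle-h_S(x_0)\big)\le\sup_{\|x_0\|\le1}\big(h_S(-x_0)-h_S(x_0)\big)\le C\sigma .$$
Take $v'\in S$ with $\|v+v'\|\le C\sigma$. Since $\Lambda$ is even and $\Phi(v')\le\sigma=\Phi(v)$, convexity gives
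$$\frac{D(-v)-D(v)}\gamma=\Phi(-v)-\Phi(v)\le\Phi(-v)-\Phi(v')\le C\sigma\|\nabla\Phi(-v)\|.$$
This implies the stated inequality. □

We now come to the main result. A function is of class $C^{2,\beta}$, $0<\beta\le1$, if its second derivatives are locally Hölder continuous with exponent $\beta$.

**Theorem 2.7.** *Let $\|x(d_I)\|<1$. The midpoint is $1$-stable on $\mathcal D(d_I)$ if and only if $N$ is of class $C^{2,1}$ on $\mathbb R^k\setminus\{0\}$. Moreover, if $N$ is of class $C^{2,\beta}$ there, then the midpoint is $(1+\beta)/2$-stable on $\mathcal D(d_I)$.*

*Proof.* Take $\tau=1$. If $N$ is $C^{2,\beta}$, Taylor's formula gives $R(v)\le C\|v\|^{2+\beta}$ for small $v$, uniformly in $a$. So Lemma 2.5 applies with $\alpha=(1+\beta)/2$.

Conversely, suppose that the midpoint is $1$-stable. We work in $L$. By Theorem 2.4 with $\kappa=1$, the norm $\nu$ is differentiable away from the origin. Being convex, it is $C^1$ there. For $a\ne0$ put
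$$D_a(b)=\nu(a+b)-\langle\nabla\nu(a),a+b\rangle,$$
which agrees with $D(b)$ when $\nu(a)=1$, and put
$$T(a,b)=D_a(b)-D_a(-b)=\nu(a+b)-\nu(a-b)-2\langle\nabla\nu(a),b\rangle .$$
For small $s>0$, define
$$\omega(s)=s+\sup\{\|\nabla D_a(b)\|:\nu(a)=1,\ \|b\|\le s\}.$$
This function is nondecreasing and tends to zero with $s$. For each fixed integer $\ell$ we have $\omega(\ell s)\le C_\ell\,\omega(s)$ for small $s$. To see this, divide an increment into $2\ell$ equal steps, each starting at a point where $\nu\ge1/2$, and use that $\nabla\nu$ is homogeneous of degree zero.

We claim that
$$|T(a,b)|\le C\|b\|\,\omega(\|b\|)^2\qquad(1/2\le\nu(a)\le2,\ 0<\|b\|\le c).\tag{2.13}$$
By homogeneity we may assume $\nu(a)=1$. Put $s=\|b\|$, $\theta=\nu(a+b)$ and $v=(a+b)/\theta-a$. Then $\theta=1+O(s)$, $\|v\|=O(s)$ and $\nu(a+v)=1$. Also
$$D_a(b)=\theta D_a(v),\qquad D_a(-b)=(2-\theta)D_a\Big(-\frac{\theta v}{2-\theta}\Big).$$
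On a ball of radius $O(s)$ about the origin we have $\|\nabla D_a\|\le C\omega(s)$ and $D_a\le Cs\,\omega(s)$. Lemma 2.6 and the inequality $s\le\omega(s)$ therefore give
$$D_a(-b)-D_a(b)=D_a(-v)-D_a(v)+O(s^2\omega(s))\le Cs\,\omega(s)^2 .$$
Replacing $b$ by $-b$ completes the proof of (2.13).

Since $\omega$ is squared in (2.13), we can improve it by a dyadic iteration, in the spirit of Marchaud's inequality [5]. Direct expansion gives
$$D_a(2b)-4D_a(b)=T\Big(a+\frac b2,\frac{3b}2\Big)-3T\Big(a+\frac b2,\frac b2\Big)-T(a,b).\tag{2.14}$$
Let
$$\psi(s)=s+s^{-1}\sup\{D_a(b):\nu(a)=1,\ \|b\|\le s\}.$$
Then $\psi(s)\le\omega(s)$. Since $D_a$ is convex and nonnegative, $\langle\nabla D_a(b),b'\rangle\le D_a(b+b')$. Taking the supremum over $\|b\|,\|b'\|\le s$ shows that $\omega(s)\le2\psi(2s)$. From (2.13) and (2.14) we now obtain, for small $s$,
$$\psi(s)\le\tfrac12\psi(2s)+C_1\psi(2s)^2 .$$
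Choose $s_0$ so small that this holds for $s\le s_0$ and that $C_1\psi(s_0)\le1/4$. Put $\psi_j=\psi(2^{-j}s_0)$. Induction gives $\psi_j\le(3/4)^j\psi_0$. Using the recursion once more,
$$2^j\psi_j\le\psi_0\prod_{i\ge0}(1+2C_1\psi_i)<\infty .$$
As $\omega$ is nondecreasing, it follows that $\omega(s)\le Cs$. Thus $\nabla\nu$ is locally Lipschitz, and (2.13) becomes
$$|\nu(a+b)-\nu(a-b)-2\langle\nabla\nu(a),b\rangle|\le C\|b\|^3 .\tag{2.15}$$

Finally, let $\nu_\delta$ be the convolution of $\nu$ with a smooth probability density supported in the ball of radius $\delta$. For small $\delta$, it satisfies (2.15) with the same constant on the annulus $3/4<\nu(a)<3/2$. Taylor's formula then gives $|\nabla^3\nu_\delta(a)[b,b,b]|\le3C\|b\|^3$. By polarization, the third derivatives of $\nu_\delta$ are bounded on the annulus independently of $\delta$. So are the second derivatives, because $\nabla\nu$ is locally Lipschitz. By the Arzelà–Ascoli theorem, $\nu$ is $C^{2,1}$ on the annulus, and homogeneity extends this to $L\setminus\{0\}$. □

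## 3. Stability for partially-corrupted data with error measured in the $l^p$ norm

We now let $N$ be the $l^p$ norm, $1\le p\le\infty$, and number the data so that $J=\{1,\dots,k\}$. For $v\in H_0$ we write $v_i=(\rho/\varepsilon)\langle v,x_i\rangle$, $i\in J$. These numbers are linear coordinates on $L$, and $\nu$ is the $l^p$ norm in these coordinates.

For $1<p<\infty$ we take $\tau=p$, so that $g(v)=\sum_i|v_i|^p$. For real $s$ and $b$, put
$$\Delta_s(b)=|s+b|^p-|s|^p-p|s|^{p-1}(\operatorname{sgn}s)\,b .$$
Then
$$D(v)=\sum_{i\in J}\Delta_{a_i}(v_i).\tag{3.1}$$
For $p<2$ and $k\ge2$ the norm is not $C^2$, so we replace Taylor's formula by the following estimate.

**Lemma 3.1.** *If $1<p<2$, there is a constant $C_p$ such that, for all real $s$ and $b$,*
$$|\Delta_s(b)-\Delta_s(-b)|+|b\Delta_s'(b)-2\Delta_s(b)|\le C_p\,\Delta_s(b)^{1/p}\,|\Delta_s'(b)| .$$

*Proof.* Both sides are continuous, even and homogeneous of degree $p$ in the pair $(s,b)$. It is therefore enough to take $s=1$. By strict convexity, $\Delta_1(b)^{1/p}|\Delta_1'(b)|$ is positive for $b\ne0$. As $b\to0$ it has order $|b|^{1+2/p}$, while the left side is $O(|b|^3)$, and $1+2/p<3$. As $|b|\to\infty$ it has order $|b|^p$, while the left side is $O(|b|^p)$. The quotient is thus bounded. □

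**Theorem 3.2.** *Let $k\ge2$ and $\|x(d_I)\|<1$, and let $N$ be the $l^p$ norm. Define*
$$\alpha(p)=\begin{cases}1/2,&p=1\text{ or }p=\infty,\\ 1/p,&1<p<2,\\ 1,&p=2,\\ (p-1)/2,&2<p<3,\\ 1,&3\le p<\infty.\end{cases}$$
*Then the midpoint is $\alpha(p)$-stable on $\mathcal D(d_I)$. If $\alpha(p)<\alpha\le1$, then for every $j\in J$ the function $m(x_j,\cdot)$ is not Hölder continuous on $\mathcal D(d_I)$ with exponent $\alpha$.*

*Proof.* We begin with stability. For $p=1,\infty$ it follows from Theorem 2.1. Away from the origin, the $l^p$ norm is $C^{2,p-2}$ for $2<p<3$, and it is $C^{2,1}$ for $p=2$ and $3\le p<\infty$. Theorem 2.7 covers these cases. For $1<p<2$, Lemma 3.1, (3.1) and the equivalence of norms on $L$ give
$$R(v)\le C\sum_{i\in J}\Delta_{a_i}(v_i)^{1/p}|\Delta_{a_i}'(v_i)|\le CD(v)^{1/p}\|\nabla D(v)\|.$$
So Lemma 2.5 applies with $\alpha=1/p$.

For the lower bounds we may assume $j=1$. In the normalized problem, the quantity to be estimated is then a fixed multiple of the coordinate $w_1$.

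For $p=1$ and $p=\infty$ we use the proof of Theorem 2.4 with the following choices, in which all unlisted coordinates are zero.

- For $p=1$, take $a=(0,1)$, $b=(1,-1)$, $\langle\xi,v\rangle=v_1+v_2$, $\langle\xi',v\rangle=v_2$ and $\theta=1$.
- For $p=\infty$, take $a=(1,1)$, $b=(-1,0)$, $\langle\xi,v\rangle=v_2$, $\langle\xi',v\rangle=v_1$ and $\theta=0$.

In each case the functional (2.3) is $\pm w_1$, as required.

It remains to treat $p\in(1,2)\cup(2,3)$. Put $p_0=\min\{p,2\}$, and note that
$$p_0\,\alpha(p)=p+1-p_0,\qquad 3p_0/2>p .\tag{3.2}$$
For small $s>0$, let $a=(s,(1-s^p)^{1/p},0,\dots,0)$. The constants below are independent of $s$. We have
$$\Delta_s(s)=(2^p-1-p)s^p,\qquad\Delta_s(-s)=(p-1)s^p .$$
The strictly convex function $p\mapsto2^p-2p$ vanishes only at $1$ and $2$. If $\chi\in\{1,-1\}$ is its sign, then
$$\Delta_s(\chi s)-\Delta_s(-\chi s)=|2^p-2p|\,s^p>0 .\tag{3.3}$$

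We first choose $t$ so that
$$\max_{v\in S}\chi v_1=s,\qquad\sigma\le Cs^{p_0}.\tag{3.4}$$
There is a vector $v^0=(\chi s,O(s^p),0,\dots,0)\in L$ with $\nu(a+v^0)=1$. By Lemma 2.3(iii), it belongs to $S$ for a parameter $t_0$ at which $\sigma=\Phi(v^0)\le Cs^{p_0}$. The maximum in (3.4) is thus at least $s$ for $t=t_0$. It is zero for $t=1$, and it is continuous in $t$ by Theorem 2.1. Since $\sigma$ decreases as $t$ increases, some $t\in[t_0,1]$ satisfies (3.4).

Let $v$ attain the maximum in (3.4). Projection onto $L$ preserves the coordinates and maps $S$ into itself, so we may assume $v\in L$. We will show that $S$ extends farther in the opposite direction.

Compare $D(v)$ and $D(-v)$ by means of (3.1). The first coordinate contributes (3.3). The second contributes $O(\|v\|^3)$, because $a_2$ is close to one. By (2.2), (3.2) and (3.4), this is $O(\sigma^{3/2})=o(s^p)$. The other coordinates contribute nothing, because $\Delta_0$ is even. Hence there is a constant $c_1>0$ such that, for small $s$,
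$$\Phi(-v)\le\Phi(v)-2c_1s^p\le\sigma-2c_1s^p .$$
We also have $\Phi(-2v)\le Cs^{p_0}$. Indeed, the first two terms of $D(-2v)$ are $O(s^p)$ and $O(\|v\|^2)$, the remaining terms add up to at most $2^pD(v)$, and $\Lambda(-2v)\le4\sigma$.

Put $\eta=c_2s^{p-p_0}$, with $c_2\in(0,1]$ sufficiently small, and let $\bar v=-(1+\eta)v$. By convexity,
$$\Phi(\bar v)\le(1-\eta)\Phi(-v)+\eta\Phi(-2v)\le\sigma-c_1s^p .$$
Moreover,
$$|g(a+\bar v)-1|=\gamma|\Theta(\bar v)-\langle u,\bar v\rangle|\le C\sigma.$$
The second coordinate of $a+\bar v$ is close to one. Changing that coordinate alone by $O(\sigma)$ therefore produces a vector $v'\in L$ with $g(a+v')=1$. This alters $\Phi$ by $O(\sigma(\|v\|+\sigma))=O(\sigma^{3/2})=o(s^p)$. So $\Phi(v')\le\sigma$ for small $s$, and $v'\in S$ by Lemma 2.3(iii).

The range of $\chi$ times the first coordinate on $S$ thus has right endpoint $s$ and left endpoint at most $-(1+\eta)s$. By Lemma 2.3(i), the midpoints for $w_1$ at the data $tu-a$ and $u-a$ differ by at least
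$$\frac{\eta s}2-C(1-t)\ge\frac{c_2}2s^{p_0\alpha(p)}-Cs^{p_0}\ge c\,s^{p_0\alpha(p)}$$
for small $s$, where we used (3.2) and $\alpha(p)<1$. These data are at distance at most $Cs^{p_0}$. Letting $s\downarrow0$ excludes every exponent greater than $\alpha(p)$. □

The partial hyperellipses increase with $p$, as noted in [9], but the exponent $\alpha(p)$ is neither monotone nor continuous. It equals $1$ at $p=2$ and tends to the worst possible value $1/2$ as $p\to2$ from either side.

## 4. Conclusion

We have determined how far the linearity of the classical hypercircle estimator survives for partially-corrupted data. When accurate data are present and vary, the general exponent $1/2$ cannot be improved, and the worst-case price of a Lipschitz estimator is exactly a factor of two. When the accurate data are absent, or fixed with $\|x(d_I)\|<1$, the singularities of the two endpoints can cancel. The midpoint is then Lipschitz, uniformly over unit functionals, exactly when the error norm is $C^{2,1}$ away from the origin. For $l^p$ norms with $k\ge2$, this means $p=2$ or $3\le p<\infty$.

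The criterion and the exponents are the same for every linearly independent set $\mathcal X$ and every $\varepsilon>0$. The constants may depend on the Gram matrix, the error level and the accurate data, and we have not estimated that dependence.
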